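# Multiplier Rules for Saddle Programs: Sharp Bounds When the Multipliers Are Nearly Unique

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

McLinden observed that, in a minimax problem with convex inequality constraints, one vector of Lagrange multipliers need not serve all the optimal solutions. This paper measures how far the multiplier principle can be restored by letting the minimizer's multipliers depend on the maximizer's strategy. If each optimal solution has unique multipliers, one affine rule is exact. Suppose instead that the multipliers at each solution are unique only up to Euclidean distance $\delta$. Suppose also that the maximizer has at most $d$ variables and a bounded solution set, and that the minimizer has at most $d$ constraints. For $C\log d\le k\le cd$, the best list of $2^k$ affine rules then has worst-case error of exact order $\delta\sqrt{d/k}$. If the solution set is an ellipsoid, the exact order is $\delta\log(d/k)$ for $1\le k\le cd$, and the same order holds for one polynomial rule of degree $k$. In both cases, an error within a fixed multiple of $\delta$ can require exponentially many affine rules. The lower bounds hold for programs with linear constraints, a bounded feasible set and a Slater point. As an application, we find the order of polynomial approximation for saddle functions on a product of balls which are uniformly close to saddle functions of the opposite type.

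## CONTENTS

Introduction
A Note to the Reader
§0: Preliminaries
§1: Multiplier Rules
§2: Arbitrary Solution Sets
§3: Ellipsoidal Solution Sets
§4: A Lower Bound for Balls
§5: Approximate Separation of Saddle Functions
References

## Introduction

In an ordinary convex program, any one Kuhn-Tucker vector serves every optimal solution. McLinden [15, §6] examined the corresponding question for the problem of finding the saddle points of a concave-convex function $H(x,y)$ subject to

$$g_1(x)\ge0,\dots,g_p(x)\ge0,\qquad f_1(y)\le0,\dots,f_q(y)\le0. \tag{1}$$

He found that the principle does not carry over, because the multipliers $w$ for the constraints on $y$ are tied to the opponent's solution $x$. In general one must take a union over multipliers to recover all the solutions [15, Theorem 6.5]. A single vector suffices if the Kuhn-Tucker vector is unique and the dual program is strongly consistent [15, Corollary 6.5.1].

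We ask how far this positive result can be improved. We first explain the question, then review related work, and then describe the answers.

A natural repair is to replace the constant vector by a *rule* $w=P(x)$. The pairs $(x,w)$ consisting of a solution and one of its multipliers form a convex set. Hence, if each solution has just one multiplier, that multiplier is an affine function of $x$, and one affine rule restores the principle.

Is this repair stable? Suppose that the multipliers at each solution form a set of diameter at most $\delta$. One would like an affine rule, or a short list of them, which comes within a constant multiple of $\delta$ of a multiplier at every solution.

For one affine rule, this question translates into classical problems about normed spaces. In dimension $d$ the best constant has order $\sqrt d$, by the Kadec-Snobar bound on projections [9] and Kashin's Euclidean sections [12]. When the solution set is a ball, it is the problem of splitting a twisted sum of Hilbert spaces. Enflo, Lindenstrauss and Pisier [5] showed that the constant is then unbounded, and its order $\log d$ comes from the work of Kalton and Peck [11]; see also Kalton [10]. We claim no novelty for these two orders.

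Rules of similar kinds occur elsewhere in optimization. Bertsimas and Goyal [2] bound the cost of affine decision rules in robust optimization, and Nie, Yang and Zhou [16] use exact polynomial expressions for the multipliers of nonsingular polynomial saddle point problems. We know of no earlier determination of how the error considered here decreases as the list grows or the degree rises.

In §1 we define the error of a list of rules and show that every compact convex set is, up to translation, the set of pairs $(x,w)$ of a program of the form (1).

In §2 we treat arbitrary bounded solution sets. Let $x$ have at most $d$ coordinates and let $q\le d$. For $C\log d\le k\le cd$, the worst-case error of the best $2^k$ affine rules has order

$$\delta\sqrt{d/k}. \tag{2}$$

In §§3 and 4 the solution set is an ellipsoid. For $1\le k\le cd$ the order is then

$$\delta\log(d/k). \tag{3}$$

This order is attained by $2^k$ affine rules and also by one polynomial rule of degree $k$. It is not improved by allowing $2^k$ polynomial rules of degree $k$. Both lower bounds are proved for lists drawn from any finite-dimensional space of rules fixed in advance.

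In terms of the number of affine rules, accuracy $t\delta$ requires $\exp(\Theta(d/t^2))$ rules in general and $\exp(de^{-\Theta(t)})$ rules for ellipsoids. The ranges of $t$ are given in Corollaries 2.2.1 and 4.3.1.

In §5 we apply (3) to the separation form of Fenchel's Duality Theorem.

All these bounds concern the worst case, and the examples are obtained by random choice. For arbitrary solution sets we do not determine the order when $k$ is smaller than a multiple of $\log d$, nor the order for one polynomial rule.

## A Note to the Reader

The letters $c$ and $C$ denote positive absolute constants, which may change at each occurrence. The constants $C_0$ and $c_0$ are fixed in §0. Logarithms are natural, and $k$ is an integer. Terminology for saddle functions and saddle programs follows [15] and [17].

## §0. Preliminaries

This section collects the probabilistic tools. One turns a random rule into a list, and another shows that short lists cannot fit random data.

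We write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball. For a random vector $U$, put $\|U\|=(E|U|^2)^{1/2}$. The letter $\gamma$ denotes a standard Gaussian vector.

A vector-valued function $\psi$ with $\|\psi(\gamma)\|<\infty$ has an orthogonal Hermite expansion $\psi=\sum_{r\ge0}\psi_r$. We use three standard facts [7].

- **(H1)** For $0\le\rho<1$, $E\,\psi(\rho u+\sqrt{1-\rho^2}\,\gamma)=\sum_r\rho^r\psi_r(u)$.
- **(H2)** $\Delta\psi_r(u)-\psi_r'(u)u=-r\psi_r(u)$.
- **(H3)** The $r$-th component of $\exp(\langle a,\gamma\rangle-|a|^2/2)$ is a homogeneous polynomial of degree $r$ in $a$, and its squared norm is $|a|^{2r}/r!$.

A *sign vector* is a uniformly distributed element of $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, $n$ fair coins show at most $n/4$ heads with probability at most $e^{-n/8}$. The same inequality gives, for independent sign vectors $a$ and $u$,

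$$\operatorname{Prob}\{|\langle a,u\rangle|>\theta\}\le 2e^{-d\theta^2/2}. \tag{4}$$

LEMMA 0.1. *There is a constant $C_0\ge1$ with the following property. Let $m,q\le d$ and $k\ge C_0\log 2d$, and let $\Gamma\subset R^m\times R^q$. Suppose a random affine map $A:R^m\to R^q$ satisfies*

$$\operatorname{Prob}\{|A(x)-w|\le t\}\ge\tfrac14e^{-k/4}\quad\text{for each }(x,w)\in\Gamma .$$

*Then there are $2^k$ affine maps $A_i$ with $\min_i|A_i(x)-w|\le t$ for all $(x,w)\in\Gamma$.*

PROOF. Each set $\{A:|A(x)-w|\le t\}$ is defined by one quadratic inequality in at most $d(d+1)$ variables. Such sets form a family of VC dimension at most $Cd^4$ [14, Proposition 10.3.2]. By the $\varepsilon$-net theorem [14, Theorem 10.2.4], some $Cd^4ke^{k/4}$ points meet every set of the family which has probability at least $\frac14e^{-k/4}$. This number is at most $2^k$ if $C_0$ is large enough. ∎

The next lemma combines the sample compression argument of Littlestone and Warmuth [13] with Helly's theorem, as in Calafiore and Campi [3].

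LEMMA 0.2. *Let $\mathcal V$ be a linear space of dimension $D\ge1$ consisting of maps into a Euclidean space. Let $S\ge1$ be an integer and put $T=16(SD)^2$. Let $(z_i,b_i)$, $1\le i\le T$, be independent copies of a random pair $(z,b)$ which takes finitely many values. Assume that*

$$\operatorname{Prob}\{|P(z)-b|\le\eta\}\le\frac1{2S}\quad\text{for each }P\in\mathcal V .$$

*Then, with probability at least $9/10$, for every list $P_1,\dots,P_S\in\mathcal V$ there is an $i$ with $\min_s|P_s(z_i)-b_i|>\eta$.*

PROOF. Give $\mathcal V$ a Euclidean norm, and let $\mathcal C_i$ be the closed convex set of those $P$ with $|P(z_i)-b_i|\le\eta$. Suppose some list meets every $\mathcal C_i$. Divide the indices into classes $I_1,\dots,I_S$ accordingly, and replace $P_s$ by the point of least norm in $\bigcap_{i\in I_s}\mathcal C_i$.

This point is also the point of least norm in $\bigcap_{i\in J_s}\mathcal C_i$ for some $J_s\subset I_s$ with at most $D$ elements. If $P_s=0$, take $J_s=\emptyset$. Otherwise apply Helly's theorem to the sets $\mathcal C_i$, $i\in I_s$, together with the open ball about the origin whose boundary passes through $P_s$.

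There are at most $(T+1)^{SD}$ choices of $(J_1,\dots,J_S)$. For a fixed choice, the list depends only on the pairs indexed by $\bigcup_s J_s$. Given those pairs, each of the others is fitted independently with probability at most $1/2$. So the probability that some list meets every $\mathcal C_i$ is at most

$$(T+1)^{SD}\,2^{SD-T}=(2T+2)^{SD}\,2^{-T}\le 2^{6(SD)^2-16(SD)^2}<\tfrac1{10}. \qquad ∎$$

Finally, we quote the restricted isometry property [1, §5].

LEMMA 0.3. *There is a constant $c_0>0$ with the following property. Let $T\ge16$, and let $r$ be an integer with $1\le r\le c_0d/\log T$. Then, with probability at least $9/10$, independent sign vectors $a_1,\dots,a_T$ satisfy*

$$\tfrac12|\lambda|\le\Big|\sum_i\lambda_ia_i\Big|\le\tfrac32|\lambda|$$

*for every $\lambda\in R^T$ with at most $r$ nonzero coordinates.*

## §1. Multiplier Rules

Here we reduce the multiplier question to a question about convex sets.

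Consider an ordinary saddle program in the sense of [15, §6], with constraints (1) and with $x\in R^m$. On its effective domain, the Lagrangian is

$$H(x,y)+\sum_i z_ig_i(x)+\sum_j w_jf_j(y).$$

It is closed, concave in $(x,w)$ and convex in $(y,z)$. Its saddle points are the quadruples satisfying the extremality conditions [15, Theorem 5.11]. They form a product $G\times G'$ of closed convex sets [17, Corollary 37.5.3]. We assume throughout that this product is nonempty.

Call $G\subset R^m\times R^q$ the *multiplier graph*, and put

$$W(x)=\{w:(x,w)\in G\},\qquad X=\{x:W(x)\ne\emptyset\},\qquad \delta=\sup_{x\in X}\operatorname{diam}W(x).$$

We call $X$ the *solution set* and $\delta$ the *spread*. The set $X$ consists of the first components of the stable optimal solutions. Under Slater's condition, all optimal solutions are stable [15, Theorem 6.5]. Everything said about $G$ applies equally to $G'$.

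A program has *size $d$* if $m,q\le d$, the set $X$ is bounded, and $\delta<\infty$. In this case $G$ has no nonzero direction of recession, so it is compact. The symmetric compact convex set $Z=\frac12(G-G)$ then satisfies

$$(0,w)\in Z\ \Longrightarrow\ |w|\le\delta/2. \tag{5}$$

A *rule* is a map $P:R^m\to R^q$. The *error* of a list $P_1,\dots,P_S$ is

$$\sup_{x\in X}\ \min_s\ \operatorname{dist}\big(P_s(x),W(x)\big).$$

To interpret it, let $(x,y)$ be a stable optimal solution with $\operatorname{dist}(P(x),W(x))\le\varepsilon$, and write $f=(f_1,\dots,f_q)$. Then $y$ is nearly optimal at the prices $P(x)$: for all $y'\in\operatorname{dom}_2H$,

$$H(x,y')+\langle P(x),f(y')\rangle\ \ge\ H(x,y)+\langle P(x),f(y)\rangle-\varepsilon|f(y')-f(y)|.$$

Affine rules have a special status. Suppose a charge $\Lambda(x,v)$ for constraint values $v$ is concave in $x$, vanishes at $v=0$, and is differentiable in $v$ there. Then $\langle\nabla_v\Lambda(x,0),v\rangle$ and its negative are both limits of concave functions of $x$. So the marginal prices $\nabla_v\Lambda(x,0)$ are affine in $x$.

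THEOREM 1.1. *If $\delta=0$, or if $X$ is a simplex, then some affine rule has error zero.*

PROOF. If $\delta=0$, the convex set $G$ is the graph of a map on $X$. This map preserves convex combinations, so it extends to an affine map. If $X$ is a simplex, choose a multiplier at each vertex and interpolate affinely. ∎

Suppose such rules $w(x)$ and $z(y)$ exist for both players. By [15, Lemma 6.4 and Theorem 6.5], the stable optimal solutions are then exactly the pairs with $(x,y)\in S_{z(y),w(x)}$, where $S_{z,w}$ is McLinden's set of solutions supported by $(z,w)$.

Convexity is essentially the only restriction on a multiplier graph.

THEOREM 1.2. *Every nonempty compact convex set $G\subset R^m\times R^q$ is, after a translation in $w$, the multiplier graph of a program with linear constraints, a bounded feasible set and a Slater point. If $G$ is a polytope, $H$ can be taken polyhedral.*

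PROOF. Translate $G$ so that all coordinates of $w$ are positive on it, and define $X$ and $W(x)$ from $G$. On $X\times[-1,1]^q$ put

$$H(x,y)=\max\{\langle w,y\rangle:w\in W(x)\}.$$

This is the sum of the saddle function whose convex parent is the indicator of $G$ and the indicator of the cube in $y$. So it defines a closed proper saddle function, which is polyhedral when $G$ is a polytope [15, Theorem 3.2 and Corollary 3.6.1].

Take $f_j(y)=-y_j$ and the inactive constraint $g_1\equiv1$. By [15, Corollary 6.2.1], the extremality conditions for $(x,y)\in\operatorname{dom}H$ are

$$z=0,\quad y\ge0,\quad w\ge0,\quad\langle w,y\rangle=0,\quad 0\in\partial_1H(x,y),\quad w\in\partial_2H(x,y).$$

They imply $0=H(x,0)\ge H(x,y)-\langle w,y\rangle=H(x,y)$. Since $H(x,y)>0$ for nonzero $y\ge0$, it follows that $y=0$. At $y=0$ we have $0\in\partial_1H(x,0)$ and $\partial_2H(x,0)=W(x)$ for every $x\in X$. Hence the multiplier graph is $G$. ∎

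We call the programs constructed here *standard*. They and their duals are strongly consistent [15, Corollary 6.1.1 and Theorem 5.6].

## §2. Arbitrary Solution Sets

This section proves (2). For the upper bound, the Hahn-Banach theorem gives a linear approximation to each scalar component of the multiplier. We smooth these approximations and differentiate them along a Brownian path. This use of a martingale is in the spirit of Eldan's stochastic localization [4].

THEOREM 2.1. *Let $C_0\log2d\le k\le d$. Every program of size $d$ has a list of $2^k$ affine rules with error at most $34\,\delta\sqrt{d/k}$.*

PROOF. By Theorem 1.1, scaling and translation, we may assume that $\delta=1$ and $(0,0)\in G$. Then $G\subset2Z$.

Fix $y\in R^q$. On the part of the span of $Z$ where $x=0$, the functional $\langle w,y\rangle$ is bounded by $|y|/2$ times the gauge of $Z$, by (5). Extend it to the whole span with the same bound. The extension differs from $\langle w,y\rangle$ by a linear function of $x$. Hence there is a vector $p(y)\in R^m$ with

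$$|\langle w,y\rangle-\langle x,p(y)\rangle|\le|y|\quad\text{for all }(x,w)\in G. \tag{6}$$

Take $p(y)$ of least norm. Then $p$ is Borel. Its values lie in the span of $X$, so (6) shows that it has linear growth.

For $0\le s<1$, define the smooth map $p_s(u)=E\,p(u+\sqrt{1-s}\,\gamma)$. Let $\omega_s$ be Brownian motion in $R^q$. Let $A_s:R^m\to R^q$ be the transpose of the derivative $p_s'(\omega_s)$.

Fix $(x,w)\in G$, and consider the martingale

$$Y_s=\langle w,\omega_s\rangle-\langle x,p_s(\omega_s)\rangle .$$

Its terminal value is $Y_1=\langle w,\omega_1\rangle-\langle x,p(\omega_1)\rangle$. By Itô's formula, its total quadratic variation is

$$V=\int_0^1|w-A_sx|^2\,ds .$$

By (6), $|Y_1-Y_0|\le|\omega_1|+\sqrt d$. Put $\beta=k/(24\sqrt d)$, so that $\beta\le\sqrt d$. Gaussian concentration for $|\omega_1|$ gives

$$E\,e^{2\beta(Y_1-Y_0)}\le e^{4\beta\sqrt d+2\beta^2}\le e^{6\beta\sqrt d}=e^{k/4}.$$

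By Doob's inequality, $\sup_se^{\beta Y_s}$ is integrable. The stochastic exponential of $\beta(Y-Y_0)$ is therefore a true martingale. The Cauchy-Schwarz inequality now gives

$$1=\Big(E\,e^{\beta(Y_1-Y_0)-\beta^2V/2}\Big)^2\le e^{k/4}\,E\,e^{-\beta^2V}.$$

It follows that

$$\operatorname{Prob}\{\beta^2V\le k\}\ge e^{-k/4}-e^{-k}\ge\tfrac12e^{-k/4}.$$

On this event $V\le576\,d/k$, so $|w-A_sx|\le34\sqrt{d/k}$ for at least half of the times $s$.

Choose $s$ uniformly in $[0,1)$, independently of the path. The law of $A_s$ does not depend on $(x,w)$, and it satisfies the hypothesis of Lemma 0.1 with $\Gamma=G$. ∎

The lower bound uses a random polytope with small fibers. The estimate of the fibers is the usual derivation of Kashin-type bounds from the restricted isometry property.

THEOREM 2.2. *Let $\mathcal V$ be any linear space of maps $R^d\to R^d$ of finite dimension $D\ge1$, and let $S\ge1$. There is a standard polyhedral program with $m=q=d$ and spread at most $1$ for which every list of $S$ rules from $\mathcal V$ has error at least*

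$$c\sqrt{\frac{d}{\log 4SD}}-1 .$$

PROOF. Put $T=16(SD)^2$ and $r=\lfloor c_0d/\log T\rfloor$. If $c$ is small, the assertion is trivial unless $r\ge1$ and $e^{-d/8}\le1/(2S)$. Assume both.

Let $x_i,b_i$, $1\le i\le T$, be independent sign vectors. If $|P(x_i)-b_i|\le1/2$, then $P(x_i)$ fails to have the sign of $b_i$ in at most $d/4$ coordinates. For fixed $P$, this has probability at most $e^{-d/8}$. We can therefore fix an outcome for which the conclusion of Lemma 0.2 holds with $\eta=1/2$, and that of Lemma 0.3 holds for both families $(x_i)$ and $(b_i)$.

Let $G$ be the convex hull of the points $\pm(x_i,b_i)$. Two points of one fiber differ by $\sum\lambda_ib_i$, where $\sum\lambda_ix_i=0$ and $\sum|\lambda_i|\le2$. Split $\lambda$ into blocks $\lambda^0,\lambda^1,\dots$ of $r$ coordinates, in decreasing order of magnitude; the last block may be shorter. Each entry of a block is at most the mean magnitude in the preceding block, so

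$$\sum_{j\ge1}|\lambda^j|\le2/\sqrt r .$$

The relation $\sum\lambda_ix_i=0$ and Lemma 0.3 give $|\lambda^0|\le3\sum_{j\ge1}|\lambda^j|$. Thus

$$\Big|\sum\lambda_ib_i\Big|\le\tfrac32\sum_{j\ge0}|\lambda^j|\le12/\sqrt r .$$

So $G$ has spread at most $12/\sqrt r$. Every list misses some $b_i\in W(x_i)$ by more than $1/2$, and hence has error at least $1/2-12/\sqrt r$.

Multiply $w$ by $\sqrt r/12$. The spread becomes at most $1$, and the error at least $\sqrt r/24-1$.

It remains to apply Theorem 1.2, which translates $w$. Since $|b_i|=1$, a suitable translation can be fixed before the random choice. Adding a fixed vector to all the $b_i$ does not affect the hypothesis of Lemma 0.2. So the same estimate holds for the translated graph. ∎

COROLLARY 2.2.1. *For $C_0\log2d\le k\le d$, the worst-case error of the best $2^k$ affine rules, over programs of size $d$ and spread at most $1$, lies between*

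$$c\sqrt{d/k}-1\qquad\text{and}\qquad34\sqrt{d/k}.$$

*For $C\le t\le c\sqrt{d/\log2d}$, the least number of affine rules which achieves error at most $t\delta$ for every program of size $d$ lies between $\exp(cd/t^2)$ and $\exp(Cd/t^2)$.*

PROOF. Affine rules have $D=d(d+1)$, so $\log(4\cdot2^kD)\le Ck$. This gives the first assertion.

For the second, apply Theorem 2.1 with $k=\lceil34^2d/t^2\rceil$. In the other direction, Theorem 2.2 forces $\log4SD\ge cd/(t+1)^2$. In the stated range, $\log4D$ is at most half of the right side. ∎

## §3. Ellipsoidal Solution Sets

When $X$ is an ellipsoid, the square root in (2) can be replaced by a logarithm. The main step shows that a nearly additive map is close to a heavily smoothed version of itself. The smoothed map is then approximated in two ways.

In the three lemmas, $G$ is a compact multiplier graph with $X=B\subset R^m$, $m\le d$, $\delta\le1$ and $(0,0)\in G$.

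LEMMA 3.1. *There is an odd, positively homogeneous Borel map $F:R^m\to R^q$ of linear growth such that $|F(x)-w|\le3/2$ for all $(x,w)\in G$, and*

$$\Big|F\Big(\sum x_i\Big)-\sum F(x_i)\Big|\le\sum|x_i| \tag{7}$$

*for every finite family $(x_i)$.*

PROOF. For $|x|=1$, let $F(x)$ be the $w$ of least norm with $(x,w)\in Z$. Extend $F$ by positive homogeneity. Then $F$ is odd, and $(x,F(x))\in|x|Z$.

If $(x,w)\in G\subset2Z$, then $(0,w-F(x))\in3Z$. Likewise,

$$\Big(0,\ F\Big(\sum x_i\Big)-\sum F(x_i)\Big)\in\Big(2\sum|x_i|\Big)Z .$$

Both estimates now follow from (5). ∎

Fix $N=2^j$ and put $\sigma^2=N/d$, so that $\|\sigma\gamma\|\le\sqrt N$. The doubling estimate in the next proof goes back to [5].

LEMMA 3.2. *There is a symmetric random vector $\zeta$, independent of $\gamma$ and with $\|\zeta\|\le\sqrt N$, such that $\Phi(x)=E\,F(x+\zeta+\sigma\gamma)$ satisfies*

$$|\Phi(x)-F(x)|\le2j+2\quad\text{for all }x\in B .$$

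PROOF. We first obtain the estimate in mean square, for a finitely supported probability measure $\mu$ on $B$. Since $|\Phi-F|$ is even, we may assume that $\mu$ is symmetric.

Let $x_1,\dots,x_N$ be independent with law $\mu$, and put

$$U_n=F(x_1+\dots+x_n)-\sum_{i\le n}F(x_i).$$

Each $U_n$ has mean zero. By (7), $U_{2n}$ is the sum of two independent copies of $U_n$ and a term of norm at most $2\sqrt n$. Hence

$$\frac{\|U_{2n}\|}{\sqrt{2n}}\le\frac{\|U_n\|}{\sqrt n}+\sqrt2 ,$$

and so $\|U_N\|\le\sqrt2\,j\sqrt N$. One more use of (7) shows that

$$U=F(x_1+\dots+x_N+\sigma\gamma)-F(\sigma\gamma)-\sum_{i\le N}F(x_i)$$

satisfies $\|U\|\le(2j+2)\sqrt N$.

Take $\zeta$ with the law of $x_2+\dots+x_N$. Then $E[U\mid x_i]=\Phi(x_i)-F(x_i)$. These are the projections of $U$ on $N$ mutually orthogonal subspaces, namely the centered functions of the individual $x_i$. Bessel's inequality gives

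$$\int|\Phi-F|^2\,d\mu\le\|U\|^2/N\le(2j+2)^2 .$$

It remains to remove the dependence of $\zeta$ on $\mu$. The symmetric laws with second moment at most $N$ form a weakly compact convex set. The map $u\mapsto E\,F(u+\sigma\gamma)$ is continuous and has linear growth. So, for fixed $x$, the value $\Phi(x)$ is an affine continuous function of the law on this set.

Consequently $\int|\Phi-F|^2d\mu$ is convex and continuous in the law of $\zeta$, and affine in $\mu$. Fan's minimax theorem [6] gives one law which works for every $\mu$. Now take $\mu$ to be a point mass. ∎

With this $\zeta$, put $\Psi(u)=E\,F(u+\zeta)$. Thus $\Phi(x)=E\,\Psi(x+\sigma\gamma)$.

LEMMA 3.3. *For each $x\in B$, the function $\psi(u)=\Psi(x+\sigma u)$ satisfies*

$$\Big\|\sum_{r\ge2}\psi_r(\gamma)\Big\|\le7\sqrt N .$$

PROOF. Put $\chi(u)=F(\sigma u)$. By (7) and $E\,F(\zeta)=0$,

$$\|\psi(\gamma)-F(x)-\chi(\gamma)\|\le3\sqrt N .$$

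Let $\gamma'$ be an independent copy of $\gamma$. By homogeneity and (H1),

$$E[F(\sigma\gamma+\sigma\gamma')\mid\gamma]=\sum_r2^{(1-r)/2}\chi_r(\gamma).$$

By (7), this differs from $\chi(\gamma)$ by at most $2\sqrt N$ in norm. Since $\chi$ is odd, its even components vanish. For $r\ge3$ we have $2^{(1-r)/2}\le1/2$. Hence $\|\sum_{r\ge2}\chi_r(\gamma)\|\le4\sqrt N$, and the lemma follows. ∎

THEOREM 3.4. *Let $1\le k\le d$, and consider a program of size $d$ whose solution set is an ellipsoid of any dimension. Then an error of at most $C\delta\log(2d/k)$ is attained*

*(a) by one polynomial rule of degree at most $k$;*

*(b) by a list of $2^k$ affine rules.*

PROOF. By Theorem 1.1 and affine changes of variables, we may assume the setting of the three lemmas. Let $N=2^j$ be the least power of two with $N\ge(4d/k)^2$. By Lemmas 3.1 and 3.2,

$$\operatorname{dist}(\Phi(x),W(x))\le2j+\tfrac72\le C\log(2d/k).$$

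So it suffices to approximate $\Phi$ on $B$ within an absolute constant.

(a) With $a=x/\sigma$, a Gaussian change of measure gives

$$\Phi(x)=E\big[\Psi(\sigma\gamma)\exp(\langle a,\gamma\rangle-|a|^2/2)\big].$$

Keep only the Hermite components of the exponential of order at most $k$. By (H3), the result is a polynomial $P(x)$ of degree at most $k$.

Put $\lambda=\sigma^{-2}=d/N$, so that $\lambda\le k^2/(16d)$. By (H3), Lemma 3.3 at the origin, and the Cauchy-Schwarz inequality,

$$|\Phi(x)-P(x)|^2\le49N\sum_{r>k}\frac{\lambda^r}{r!}\le\frac{98\,d\,\lambda^k}{(k+1)!}\le\frac{98\,d}{k}\Big(\frac{e\lambda}{k}\Big)^k\le49 .$$

The last step uses $e\lambda/k\le k/(2d)\le1/2$.

(b) If $k<C_0\log2d$, then $\log2d\le C\log(2d/k)$, and the affine rule given by (a) with degree one suffices. So assume $k\ge C_0\log2d$.

Put $\rho=N^{-1/4}\le1/2$ and $\tau=\rho\sigma$, and define the smooth map

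$$\Theta(u)=E\,\Psi\big(u+\sqrt{\sigma^2-\tau^2}\,\gamma\big).$$

To each $u\in R^m$ associate the affine rule

$$A_u(x)=\Theta(u)+\tau^2\Delta\Theta(u)+\Theta'(u)(x-u).$$

Fix $x\in B$, let $\psi$ be as in Lemma 3.3, and take $u=x+\tau\gamma$. By (H1), $\Theta(u)=\sum_r\rho^r\psi_r(\gamma)$. By (H2),

$$A_u(x)=\sum_r(1-r)\rho^r\psi_r(\gamma).$$

The term with $r=0$ is $\Phi(x)$, and the term with $r=1$ vanishes. For $r\ge2$ we have $(r-1)\rho^r\le\rho^2=N^{-1/2}$. Lemma 3.3 therefore gives $\|A_u(x)-\Phi(x)\|\le7$. So the set

$$\{u:|A_u(x)-\Phi(x)|\le14\}$$

has probability at least $3/4$ under the law of $x+\tau\gamma$.

The density of this law with respect to that of $\tau\gamma$ has second moment $e^{|x|^2/\tau^2}$. Also $\tau^{-2}=d/\sqrt N\le k/4$. By the Cauchy-Schwarz inequality, the same set has probability at least $\frac9{16}e^{-k/4}$ under the law of $\tau\gamma$.

Apply Lemma 0.1 to the random rule $A_{\tau\gamma}$, with $\Gamma$ the graph of $\Phi$ over $B$. ∎

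## §4. A Lower Bound for Balls

We now show that the logarithm in Theorem 3.4 cannot be reduced. The example comes from integrating the projections onto the dilates of a random polytope. Maps of this kind, and commutator estimates for them, occur in real interpolation theory; see Jawerth, Rochberg and Weiss [8]. The Kalton-Peck map [11] is the model. We prove the estimate we need directly.

LEMMA 4.1. *Let $Q\subset R^d$ be compact, convex and symmetric about the origin. Let $\pi_t$ be the nearest-point projection onto $tQ$. For $R>1$ put*

$$F(x)=\frac12\int_1^R\pi_t(x)\,\frac{dt}{t}.$$

*Then $|\langle F(x),y\rangle-\langle x,F(y)\rangle|\le1/2$ for all $x,y\in B$.*

PROOF. The function $e_y(t)=\frac12\operatorname{dist}(y,tQ)^2$ is locally Lipschitz. It satisfies

$$e_y(s)\le\tfrac12|y-(s/t)\pi_ty|^2,$$

with equality at $s=t$. Hence, for almost every $t$,

$$-t\,e_y'(t)=\langle\pi_ty,\ y-\pi_ty\rangle .$$

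Since $\pm\pi_tx\in tQ$, the characterization of the projection gives

$$|\langle\pi_tx,\ y-\pi_ty\rangle|\le\langle\pi_ty,\ y-\pi_ty\rangle=-t\,e_y'(t).$$

The same holds with $x$ and $y$ interchanged. Now

$$\langle\pi_tx,y\rangle-\langle x,\pi_ty\rangle=\langle\pi_tx,\ y-\pi_ty\rangle-\langle x-\pi_tx,\ \pi_ty\rangle .$$

Integration against $dt/(2t)$ gives the bound $\frac12(e_x(1)+e_y(1))\le\frac12$. ∎

LEMMA 4.2. *Let $a_i,u_i$, $1\le i\le T$, be unit vectors in $R^d$ with $|\langle a_i,u_j\rangle|\le\theta$ for all $i,j$, where $0<\theta<1$. Put $\ell=\log(1/\theta)$. There is a continuous map $F:B\to R^d$ such that the convex hull $G$ of its graph has spread at most $1$, and*

$$|w-\ell a_i/4|\le3/2\quad\text{for all }i\text{ and all }w\in W\big(\tfrac12(a_i+u_i)\big).$$

PROOF. Use Lemma 4.1 with $Q=\operatorname{conv}\{\pm a_i\}$ and $R=1/\theta$. For each $y\in B$, the inequality

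$$|\langle w,y\rangle-\langle x,F(y)\rangle|\le1/2$$

passes from the graph of $F$ to its convex hull. So the spread is at most $1$.

Since $a_i\in Q$, we have $F(a_i)=\ell a_i/2$. On the other hand,

$$|\pi_tu_i|^2\le\langle\pi_tu_i,u_i\rangle\le t\theta,$$

which gives $|F(u_i)|\le1$. The fiber over $\frac12(a_i+u_i)$ contains $\frac12(F(a_i)+F(u_i))$. This point is within $1/2$ of $\ell a_i/4$, and the fiber has diameter at most $1$. ∎

A good rule must therefore recover $a_i$ from $a_i+u_i$. For random vectors, no short list can do so.

THEOREM 4.3. *Let $\mathcal V$ be any linear space of maps $R^d\to R^d$ of finite dimension $D\ge1$, and let $S\ge1$. There is a standard program with $m=q=d$, solution set $B$ and spread at most $1$ for which every list of $S$ rules from $\mathcal V$ has error at least*

$$\frac1{32}\log\frac{d}{\log4SD}-2 .$$

PROOF. We may assume that this number is positive. Put

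$$T=16(SD)^2,\qquad\theta^2=\frac{6\log T}{d}=\frac{12\log4SD}{d},\qquad\ell=\log(1/\theta).$$

Then $\theta<1$ and $2e^{-d/32}\le1/(2S)$.

Let $a_i,u_i$, $1\le i\le T$, be independent sign vectors. By (4), the hypothesis of Lemma 4.2 holds with probability at least $1-2/T\ge7/8$. The map in that lemma satisfies $|F|\le\ell/2$ on $B$. So a translation $w_0$ suitable for Theorem 1.2 can be fixed in advance.

We apply Lemma 0.2 with

$$z=\tfrac12(a+u),\qquad b=w_0+\ell a/4,\qquad\eta=\ell/16 ,$$

where $a,u$ are independent sign vectors. To check its hypothesis, fix $P\in\mathcal V$ and let $J$ be the set of coordinates at which $z$ vanishes. Except with probability $e^{-d/8}$, the set $J$ has at least $d/4$ elements. Given $z$, the signs of $a$ on $J$ are independent and uniform.

If $|P(z)-b|\le\eta$, then $v=4(P(z)-w_0)/\ell$ is within $1/4$ of $a$. So $v$ fails to have the sign of $a$ in at most $d/16$ coordinates. When $|J|\ge d/4$, this has conditional probability at most $e^{-|J|/8}\le e^{-d/32}$. The total probability is thus at most $2e^{-d/32}$, as required.

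Fix an outcome to which both Lemma 0.2 and Lemma 4.2 apply. For the translated graph, every list has error at least

$$\frac{\ell}{16}-\frac32=\frac1{32}\log\frac{d}{12\log4SD}-\frac32 .$$

This exceeds the stated bound. Theorem 1.2 completes the proof. ∎

COROLLARY 4.3.1. *Consider the programs of size $d$ whose solution set is an ellipsoid.*

*(a) Let $1\le k\le d$ and let the spread be at most $1$. The worst-case error lies between*

$$c\log(d/k)-C\qquad\text{and}\qquad C\log(2d/k)$$

*for each of the following: the best $2^k$ affine rules; the best polynomial rule of degree at most $k$; the best $2^k$ polynomial rules of degree at most $k$.*

*(b) For $C\le t\le c\log d$, the least number of affine rules which always achieves error at most $t\delta$ lies between $\exp(de^{-Ct})$ and $\exp(de^{-ct})$.*

PROOF. The upper bounds in (a) are Theorem 3.4. For the lower bounds, take $S=2^k$ and $D=d\binom{d+k}{k}$. Then

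$$\log4SD\le Ck\log(2d/k)\le C\sqrt{kd},$$

and Theorem 4.3 applies.

For (b), use Theorem 3.4 with $k=\lceil2de^{-t/C}\rceil$. In the other direction, Theorem 4.3 with $D=d(d+1)$ forces $\log4SD\ge de^{-32(t+2)}$. In the stated range, $\log4D$ is at most half of the right side. ∎

## §5. Approximate Separation of Saddle Functions

Fenchel's Duality Theorem places an affine function between a finite convex function and a concave function lying below it. McLinden's minimax version [15, §7] concerns the difference of a concave-convex function $K$ and a convex-concave function $L$. If $K=L$, both are affine in each variable. Exact cancellation of this kind produces the collapse of conjugate domains in the example following [15, Corollary 3.6.3].

We conclude by measuring what survives when $K$ and $L$ are only close. The case $k=1$ is a form of the classical logarithmic estimate recalled in the Introduction.

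THEOREM 5.1. *Let $1\le k\le d$, and let $B$ be the unit ball of $R^d$. Consider pairs of continuous functions on $B\times B$ with $K$ concave-convex, $L$ convex-concave, and $0\le K-L\le1$.*

*(a) For every such pair there is a polynomial $P(x,y)$, of degree at most $k$ in $x$ and affine in $y$, with $|K-P|\le C\log(2d/k)$ on $B\times B$.*

*(b) For some such pair, every polynomial $P$ of degree at most $k$ in each of $x$ and $y$ satisfies $\max_{B\times B}|K-P|\ge c\log(d/k)-C$.*

PROOF. (a) Let

$$G=\{(x,w,\alpha):x\in B,\ \ L(x,y)\le\langle w,y\rangle+\alpha\le K(x,y)\text{ for all }y\in B\}.$$

This set is closed and convex. Its fiber over each $x\in B$ is nonempty by Fenchel's theorem [17, Theorem 31.1]. Two members of one fiber define affine functions which differ by at most $1$ on $B$. So the spread is at most $1$, and $G$ is compact.

By Theorem 1.2 and Theorem 3.4(a), with size $d+1$, there is a polynomial rule $(w(x),\alpha(x))$ of degree at most $k$ with error at most $C\log(2d/k)$. Take $P(x,y)=\langle w(x),y\rangle+\alpha(x)$.

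(b) Let $\mathcal V$ be the space of polynomials in question, so that $D=\binom{d+k}{k}^2$. Put $S=1$, and define $T,\theta,\ell$ as in the proof of Theorem 4.3. Since $\log4D\le C\sqrt{kd}$, we have $\ell\ge\frac14\log(d/k)-C$. We may assume that $\ell>0$.

Let $a,u$ be independent sign vectors, and let $\epsilon=\pm1$ be an independent fair sign. Put

$$z=\big(\tfrac12(a+u),\ \tfrac12\epsilon(a-u)\big),\qquad b=\epsilon\ell/8,\qquad\eta=\ell/16 .$$

Because $a$ and $u$ are exchangeable, $z$ is independent of $\epsilon$. So a fixed $P$ satisfies $|P(z)-b|\le\eta$ with probability at most $1/2$. As before, choose $T$ samples to which both Lemma 0.2 and Lemma 4.2 apply.

With the graph $G$ of Lemma 4.2, define

$$K(x,y)=\max_{w\in W(x)}\langle w,y\rangle,\qquad L(x,y)=\min_{w\in W(x)}\langle w,y\rangle=-K(x,-y).$$

Then $K$ is concave-convex, $L$ is convex-concave, and $0\le K-L\le1$.

To check continuity, note that $K$ is upper semicontinuous and uniformly Lipschitz in $y$. By concavity, it is continuous in $x$ on the interior of $B$. At a boundary point $x$, which is extreme in $B$, we have $W(x)=\{F(x)\}$. The inequality $K(x,y)\ge\langle F(x),y\rangle$, valid throughout $B\times B$, then gives lower semicontinuity there.

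Finally, by Lemma 4.2, $K(z_i)$ is within $3/2$ of $\epsilon_i\ell(1-\langle a_i,u_i\rangle)/8$. Since $\ell\theta<1$, it is within $2$ of $b_i$. Every $P\in\mathcal V$ misses some $b_i$ by more than $\ell/16$. Hence $\max|K-P|\ge\ell/16-2$. ∎
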